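# A Short Proof That Linking Produces Cerami Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a $C^1$ functional on a Banach space, and let $A$ link $B$ in the sense of Schechter and Tintarev. Suppose that $\sup_A G\le\inf_B G$ and that the associated minimax value $a$ is finite. Schechter proved that there is then a sequence with $G(u_k)\to a$ and $G'(u_k)/\psi(\|u_k\|)\to0$, for any positive, nonincreasing, locally Lipschitz function $\psi$ on $[0,\infty)$ with divergent integral. We give a short proof, in which the monotonicity and Lipschitz assumptions on $\psi$ are replaced by continuity. The idea is that, in the absence of such a sequence, a strictly descending trajectory would run from $A$ to a set on which $G\ge\sup_A G$. The same lemma yields Schechter's two theorems for sets that fail to separate $G$ by a controlled amount.

## 1. Introduction

Linking theorems find almost critical points of a functional $G\in C^1(E,\mathbb R)$ by comparing its values on two subsets $A,B$ of a Banach space $E$. If $A$ cannot be contracted without meeting $B$, and

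$$a_0:=\sup_A G\le b_0:=\inf_B G,\tag{1.1}$$

one expects a Palais-Smale sequence, $G(u_k)\to a$, $G'(u_k)\to0$, at a minimax level $a$. For applications it is often important to have the stronger property

$$G(u_k)\to a,\qquad (1+\|u_k\|)\,G'(u_k)\to0,\tag{1.2}$$

which goes back to Cerami [3] (cf. also [1]).

Schechter [11, Theorem 2.2] obtained (1.2), and a more general weighted statement, whenever $A$ links $B$ in the sense of [12], (1.1) holds, and $a$ is finite. He had treated bounded sets $A$ in [10]. The proof in [11] takes a pseudo-gradient field, cuts it off between nested energy strips, and integrates it with the help of comparison theorems for differential equations. It then analyzes the flow in one way when $a>b_0$ and in another when $a=b_0$.

Other methods are known for related minimax classes. Those of [6, 7] based on Ekeland's principle use continuous maps on a compact parameter set, and the change of metric in [4] uses deformations that need not be invertible. They do not apply directly here, since $A$ is arbitrary and the contractions must consist of homeomorphisms of $E$.

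Our proof also uses a flow, but it examines only one trajectory. If $G'$ is large on a suitable strip, linking forces a strictly descending trajectory to run from $A$ to $B$ (Lemma 5.1). This follows from a single inequality, (5.3), which does not depend on whether $a=b_0$, or even on (1.1). The flow is built in one step, with no cut-off function and no comparison equation. The only results quoted are the paracompactness of metric spaces and the basic theory of locally Lipschitz differential equations.

Several ingredients are borrowed. Patching descent directions by a partition of unity is due to Palais [9]. Assigning the zero vector to one member of the cover is a device found in [8] (cf. also [2]). The argument for global existence is Wintner's [14]. The homotopy (5.2) is the one in [11, (8.16)], and Lemma 5.1 is related to the argument in [11, Section 9] that a flow preserves linking as long as it keeps the sets apart. Our replacement of $B$ by part of a superlevel set is a variant of the construction in [11, Theorem 2.5]. What we contribute is the reduction of all the cases to Lemma 5.1 and its short proof.

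The main theorem is stated in Section 2, and the results without (1.1) in Section 3. Sections 4 and 5 contain the complete proof of the main theorem. Section 6 proves the rest.

## 2. Linking

Throughout, $E$ is a real Banach space and $G\in C^1(E,\mathbb R)$. Following [11, 12], we denote by $\Phi$ the class of continuous maps $(s,u)\mapsto\Gamma(s)u$ of $[0,1]\times E$ into $E$ with these properties.

1. $\Gamma(0)$ is the identity.
2. The maps $\Gamma(s)$, $s<1$, are homeomorphisms of $E$ onto itself, and $\Gamma(s)^{-1}u$ is continuous on $[0,1)\times E$.
3. $\Gamma(1)$ is constant, and $\Gamma(s)\to\Gamma(1)$ uniformly on bounded sets as $s\to1$.
4. If $s_0<1$ and $D\subset E$ is bounded, then $\Gamma(s)u$ and $\Gamma(s)^{-1}u$ are bounded on $[0,s_0]\times D$.

An example is $\Gamma(s)u=(1-s)u$.

**Definition 2.1.** A set $A\subset E$ *links* a set $B\subset E$ if the two are disjoint and, for every $\Gamma\in\Phi$, some $\Gamma(s)A$ with $0<s\le1$ meets $B$.

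Linking sets are necessarily nonempty. The minimax value of $G$ attached to $A$ is

$$a:=\inf_{\Gamma\in\Phi}\ \sup_{0\le s\le1,\ u\in A}G(\Gamma(s)u).\tag{2.1}$$

It does not depend on $B$, and $a\ge a_0$ by property 1.

By a *weight* we mean a continuous function $\psi:[0,\infty)\to(0,\infty)$ such that

$$\Psi(r):=\int_0^r\psi(\tau)\,d\tau\to\infty\quad\text{as }r\to\infty.\tag{2.2}$$

Positive multiples of weights are weights.

**Theorem 2.2.** *Suppose that $A$ links $B$, that $a_0\le b_0$, and that $a$ is finite. For every weight $\psi$ there are points $u_k\in E$ with*

$$G(u_k)\to a,\qquad \frac{G'(u_k)}{\psi(\|u_k\|)}\to0.\tag{2.3}$$

**Corollary 2.3.** *If $A$ links $B$, $a_0\le b_0$, and $a$ is finite, then $G$ has a Cerami sequence (1.2).*

*Proof.* The function $1/(1+r)$ is a weight. □

**Remark 2.4.** Theorem 2.2 contains [11, Theorem 2.2], where $\psi$ is also required to be nonincreasing and locally Lipschitz. The sets need not be bounded, closed, or a positive distance apart, and $a_0=b_0=a$ is allowed.

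## 3. Weaker conditions

When (1.1) fails, the points responsible are those of

$$B':=\{v\in B:G(v)<a_0\},\qquad A'':=\{u\in A:G(u)>b_0\}.$$

A conclusion survives if these points are far enough from the opposite set. Distances to the empty set are taken to be infinite.

**Theorem 3.1.** *Suppose that $A$ links $B$, that $b_0>-\infty$, and that $a<\infty$. Let $\psi$ be a weight, and let $R\in[0,\infty)$ satisfy*

$$a_0-b_0<\Psi(R).\tag{3.1}$$

*Assume one of the following:*

(i) *$S=A$ and $R\le d(B',A)$;*

(ii) *$S=B$ and $R\le d(A'',B)$.*

*Then for every $\delta>0$ some $x\in E$ satisfies*

$$b_0\le G(x)\le a+\delta,\qquad \|G'(x)\|<\psi(d(x,S)).\tag{3.2}$$

If $\psi$ is nonincreasing, then $\int_\alpha^{R+\alpha}\psi\le\Psi(R)$ for all $\alpha\ge0$. Hence cases (i) and (ii) contain Theorems 3.1 and 3.2 of [11], respectively.

## 4. Ordinary differential equations

We use two textbook facts.

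**(P)** Every open cover of $E$ admits a locally finite, locally Lipschitz partition of unity $\{\varphi_i\}$, each member of which vanishes outside some set of the cover. (Take a locally finite open refinement $\{V_i\}$, which exists by [13], and divide the functions $\min\{1,d(\cdot,E\setminus V_i)\}$ by their sum.)

**(O)** If $W:E\to E$ is locally Lipschitz, the problem $y'=W(y)$, $y(0)=u$ has a unique maximal solution $y(t)=\sigma(t)u$. This solution cannot have a limit at a finite endpoint of its interval of existence. If all the solutions exist on $\mathbb R$, then $\sigma$ is a *flow*: it is continuous on $\mathbb R\times E$, $\sigma(0)=I$, and $\sigma(t+t')=\sigma(t)\sigma(t')$ (cf., e.g., [5, Chapter X]).

Fix a nonempty set $S\subset E$ and write $p(u)=d(u,S)$. For Theorem 2.2 only $S=\{0\}$, that is, $p(u)=\|u\|$, is needed.

**Lemma 4.1.** *Let $\psi$ be a weight, and let $Q\subset E$ be a closed set such that*

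$$\|G'(x)\|>\psi(p(x)),\qquad x\in Q.\tag{4.1}$$

*Then there is a flow $\sigma$, bounded on bounded subsets of $\mathbb R\times E$, such that for all $t\in\mathbb R$ and $u\in E$:*

(a) *the derivative $\frac{d}{dt}G(\sigma(t)u)$ is at most $0$, and is at most $-1$ when $\sigma(t)u\in Q$;*

(b) *$|\Psi(p(\sigma(t)u))-\Psi(p(u))|\le|t|$.*

*Proof.* Attach an open set to each vector $w\in E$ by putting $U_0=E\setminus Q$ and

$$U_w=\{x\in E:\ \psi(p(x))\|w\|<1,\ \ G'(x)w<-1\},\qquad w\ne0.$$

By (4.1) and the definition of the dual norm, these sets cover $E$. Take $\{\varphi_i\}$ as in (P), with $\varphi_i$ vanishing outside $U_{w_i}$, and let $W=\sum_i\varphi_iw_i$. This field is locally Lipschitz, and $W(x)$ is a convex combination of vectors $w$ for which $x\in U_w$. Therefore

$$\psi(p(x))\|W(x)\|\le1,\qquad G'(x)W(x)\le\begin{cases}-1,&x\in Q,\\ 0,&x\notin Q.\end{cases}\tag{4.2}$$

Let $y(t)=\sigma(t)u$ be the maximal solution in (O). On its interval of existence, (a) follows from (4.2). Since $p$ is $1$-Lipschitz, $\Psi(p(y(t)))$ is locally Lipschitz in $t$, and

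$$\Big|\frac{d}{dt}\Psi(p(y))\Big|\le\psi(p(y))\,\|y'\|\le1\quad\text{a.e.}$$

This gives (b) on the same interval.

Now let $\|u\|\le M$ and $|t|\le M$. By (b) and (2.2), $p(y(t))\le L$ for some $L$ depending only on $M$. By (4.2), $\|y'(t)\|\le K:=1/\min_{[0,L]}\psi$. A curve of bounded speed in $E$ has a limit at any finite endpoint. As $M$ is arbitrary, (O) shows that $y$ exists on $\mathbb R$. Finally, $\|\sigma(t)u\|\le M+KM$ for $\|u\|,|t|\le M$. □

## 5. Cerami sequences

The next lemma produces the trajectory from $A$ to $B$. It does not assume (1.1).

**Lemma 5.1.** *Let $A$ link $B$, and let $c,m$ be real numbers with $c\le\inf_BG$ and $m>a$. Suppose that a weight $\psi$ satisfies (4.1) on $Q=\{x:c\le G(x)\le m\}$, and let $\sigma$ be the flow of Lemma 4.1. Then there are $u\in A$ and $t>0$ such that*

$$v:=\sigma(t)u\in B,\qquad t\le G(u)-G(v).\tag{5.1}$$

*Proof.* Since $m>a$, we can choose $\Gamma\in\Phi$ with $G<m$ on all the sets $\Gamma(s)A$. One of them meets $B$, so $T:=m-c>0$. Put

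$$\Gamma_1(s)=\sigma(t(s))\,\Gamma(r(s)),\qquad t(s)=T\min\{2s,1\},\quad r(s)=\max\{2s-1,0\}.\tag{5.2}$$

Then $\Gamma_1\in\Phi$. Indeed, it is continuous and $\Gamma_1(0)=I$. For $s<1$ its inverse is $\Gamma(r(s))^{-1}\sigma(-t(s))$, so properties 2 and 4 pass from $\Gamma$ to $\Gamma_1$ because $\sigma$ is continuous and bounded on bounded sets. Property 3 holds because $\Gamma_1(s)=\sigma(T)\Gamma(2s-1)$ for $s\ge1/2$ and $\sigma(T)$ is continuous at the point $\Gamma(1)E$.

By linking, there are $u\in A$ and $s>0$ with $v:=\Gamma_1(s)u\in B$. Thus $v=\sigma(t)z$, where $t=t(s)>0$ and $z=\Gamma(r(s))u$. Along the trajectory from $z$ to $v$, the value of $G$ starts below $m$, does not increase, and ends at or above $c$. This arc therefore lies in $Q$, and Lemma 4.1(a) gives

$$t\le G(z)-G(v)<m-c=T.\tag{5.3}$$

But $t(s)<T$ means that $s<1/2$. Hence $r(s)=0$ and $z=u$, which proves (5.1). □

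*Proof of Theorem 2.2.* It suffices to find, for each $\delta>0$, a point $x$ with

$$|G(x)-a|\le\delta,\qquad\|G'(x)\|\le\delta\,\psi(\|x\|).\tag{5.4}$$

Set

$$c=\max\{a_0,\,a-\delta\},\qquad B_c=\{v\in E\setminus A:\ G(v)\ge c\}.$$

Then $A$ links $B_c$. If $c=a_0$, this holds because $B\subset B_c$. Otherwise $a_0<c<a$, so by (2.1) every $\Gamma\in\Phi$ carries some point of $A$ to a point where $G>c$, and that point lies outside $A$.

Suppose that no $x$ satisfies (5.4). Then Lemma 5.1 applies to $A$ and $B_c$, with $m=a+\delta$, $S=\{0\}$, and the weight $\delta\psi$. It provides $u\in A$ and $v\in B_c$ with

$$c\le G(v)<G(u)\le a_0\le c,$$

which is impossible. □

## 6. The remaining proof

*Proof of Theorem 3.1.* Linking gives $b_0\le a$, so $a_0$, $b_0$, and $a$ are all finite. By (3.1), there is a $\theta\in(0,1)$ with $a_0-b_0<\theta\Psi(R)$.

Suppose that no $x$ satisfies (3.2). Then Lemma 5.1 applies with $c=b_0$, $m=a+\delta$, and the weight $\theta\psi$. Let $u,v,t$ be as in (5.1). Since

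$$b_0\le G(v)<G(u)\le a_0,$$

we have $u\in A''$ and $v\in B'$. In each of the cases (i) and (ii), one of the numbers $p(u),p(v)$ is therefore $0$ and the other is at least $R$. Lemma 4.1(b), for the weight $\theta\psi$, now gives

$$\theta\Psi(R)\le\theta\,|\Psi(p(v))-\Psi(p(u))|\le t\le G(u)-G(v)\le a_0-b_0.$$

This contradicts the choice of $\theta$. □
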